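\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsfonts,amsmath}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Power Saving for the Hitting Times of \textsc{rrt} Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the number of samples that the Rapidly-exploring Random Tree (\textsc{rrt}) needs as its step size $\epsilon$ tends to zero. Samples are uniform on the Euclidean unit cube of fixed dimension $d \geq 2$. Anand and Devroye gave the bound $O(\epsilon^{-3/2})$ for the expected time to reach a fixed convex region of positive area in the square, and asked whether it is tight. It is not: the time is $O\big(\epsilon^{-7/5}\sqrt{\log(1/\epsilon)}\big)$. More generally, among arbitrary barriers that leave a path of fixed positive clearance to a fixed goal ball, the expected time is $O\big(\epsilon^{-\alpha}\log^{(d-1)/2}(1/\epsilon)\big)$ with $\alpha = \frac{d^2+d+1}{2d+1}$. Without barriers, and for every $r \in [\epsilon,1]$, the tree comes within $r$ of all points in expected time $O\big(r^{-d}(r/\epsilon)^{\alpha}\big)$ up to logarithmic factors. The proof reconstructs the tree backwards in time from a short code. Whether the planar hitting time is $\Theta(1/\epsilon)$ is left open.
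\end{abstract}

\tableofcontents

\section{Introduction}

The Rapidly-exploring Random Tree of LaValle \cite{lavalle} is one of the standard algorithms of path planning. It draws a random point, finds the nearest vertex of the tree, and extends that vertex by a step of length $\epsilon$ towards the point. Its name reflects a heuristic: a vertex is chosen with probability proportional to the volume of its Voronoi region, so vertices facing unexplored space should be chosen often. The same rule drives \textsc{rrt}-Connect \cite{kuffner} and \textsc{rrt}* \cite{karaman}.

Little of this heuristic has been made quantitative. Kuffner and LaValle \cite{kuffner} established probabilistic completeness without a rate. The completeness proof of Kleinbort et al.\ \cite{kleinbort} yields an expected time $O(\epsilon^{-(d+1)})$ for a fixed problem of positive clearance in dimension $d$. Arnold et al.\ \cite{arnold} studied an idealized planar tree with samples at infinity, and Esposito \cite{esposito} proposed a simplified model of coverage.

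The closest work is that of Anand and Devroye \cite{anand}. They determined the order $\epsilon^{-d}\log(1/\epsilon)$ of the time needed to come within $\epsilon$ of every point of the cube. They also bounded the time to reach the right half of the square by $O(\epsilon^{-3/2})$. They described two possible pictures behind the second bound. In one, a few branches race ahead and the time is of order $1/\epsilon$. In the other, the front is a row of tendrils at spacing $\sqrt\epsilon$ that advance together, and the exponent $3/2$ is correct. Whether their bound is tight is the first of their open problems.

We rule out the second picture. In the plane, the expected time to reach any fixed region with non-empty interior is $O\big(\epsilon^{-7/5}\sqrt{\log(1/\epsilon)}\big)$. In dimension $d \geq 2$ we obtain, up to a logarithmic factor, the exponent
\begin{equation}\label{eq:alpha}
    \alpha := \frac{d^2+d+1}{2d+1} = \frac{d+1}2 - \frac{d-1}{4d+2}.
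\end{equation}
The bound holds among arbitrary barriers, provided that some path to the goal has fixed positive clearance (Theorem \ref{thm:hit}). In the empty cube it extends to every resolution between $\epsilon$ and $1$ (Theorem \ref{thm:cover}). We do not prove the first picture: the planar exponent is only confined to $[1,7/5]$.

For $d \geq 3$ the right comparison is with $(d+1)/2$. It is remarked in \cite{anand} that the planar argument carries over with different constants. However, its triangle of area of order $\sqrt\epsilon$ then becomes a cone of volume of order $\epsilon^{(d-1)/2}$, which gives the exponent $(d+1)/2$. Theorem \ref{thm:flat} shows that any exponent valid for all initial trees, as ours is, must be at least $(d-1)/2$.

A row of tendrils at spacing $\sqrt\epsilon$ really does advance slowly for as long as it lasts, so we must show that it cannot last. The starting point is that, just after a step, the new vertex is closer to the sample than any other vertex by a margin of $\epsilon$. The sample therefore avoids the boundaries of the \emph{new} Voronoi diagram. When there are many tendrils, these boundaries form a sizeable target. This is not yet a contradiction, since the new diagram depends on the sample. But we show that the tips of the tendrils can be recovered from the \emph{later} samples and a short code. For a fixed code, each sample is independent of the boundaries it has to miss, and missing them all is so unlikely that we can sum over all codes.

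This is an encoding argument in the spirit of Moser \cite{moser}; see \cite{morin} for a survey. Comparing a process with its time reversal is also familiar from the fluctuation relations of statistical physics \cite{crooks}. The proofs below do not rely on any of these works.

\subsection{Organization}

Section \ref{sec:defs} fixes the model, and Section \ref{sec:step} gives two deterministic estimates on Voronoi regions. Section \ref{sec:progress} proves the Progress Lemma, which bounds the time needed to halve the distance to a given point. We then apply it to the first two phases of growth identified in \cite{anand}: reaching a goal in Section \ref{sec:hit} and covering the space in Section \ref{sec:cover}.

\section{Definitions}\label{sec:defs}

\subsection{The Tree among Barriers}

The dimension $d \geq 2$ is fixed. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $e_1,\dots,e_d$ for the coordinate vectors. For a finite set or list $T$ of points, let
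\begin{align*}
    f_T(y) := \min_{x \in T} |y-x|.
\end{align*}
The Voronoi region of $x \in T$ is the convex set $\{y \in \R^d : |y-x| = f_T(y)\}$.

\begin{dfn}
Let $M \subset \R^d$ be a closed axis-parallel cube, and let the free space $F \subset M$ be closed or relatively open. An \textsc{rrt} with step size $\epsilon$ starts from a finite non-empty tree in $F$. At each step, a sample $Y$ is drawn uniformly from $M$, independently of the past. With $P$ the vertex nearest to $Y$, put
\begin{align*}
    R := |Y-P|, \qquad \theta := \frac{Y-P}{R}, \qquad X := P + \min(\epsilon,R)\,\theta.
\end{align*}
If the segment $[P,X]$ lies in $F$, then $X$ is added as a child of $P$. Otherwise the tree is unchanged.
\end{dfn}

Time counts all samples, including those whose extension is blocked. With $F = M = [0,1]^d$ and a single initial vertex, this is the model of \cite{anand}. The evolution of the vertex set does not depend on the edges, so our results also apply to variants that only rewire edges.

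\subsection{Hitting and Covering}

\begin{dfn}
A path in $M$ has clearance $\delta$ if $M \cap B(x,\delta) \subset F$ for every point $x$ on it. The hitting time of a set is the first time at which it contains a vertex.
\end{dfn}

\begin{dfn}
The covering time at resolution $r$, written $\tau_r$, is the first time at which every point of $M$ is within distance $r$ of a vertex.
\end{dfn}

With $\alpha$ as in \eqref{eq:alpha}, we abbreviate
\begin{align*}
    N(x) := x^{\alpha}\log^{(d-1)/2}(2+x).
\end{align*}
We will often use the elementary inequality
\begin{equation}\label{eq:unit}
    \left|\frac v{|v|} - \frac{v'}{|v'|}\right| \leq \frac{2|v-v'|}{|v|}, \qquad v,v' \neq 0.
\end{equation}

\section{A Single Step---Voronoi Geometry}\label{sec:step}

The first lemma measures the territory gained by a new vertex. Its second part says that a vertex from which the tree later changes direction must have gained more.

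\begin{lem}\label{lem:gain}
Let $T$ be finite, let $p \in T$ be nearest to $y$, and suppose that $|y-p| \geq \rho \geq 16\epsilon$. Put $\theta = (y-p)/|y-p|$, $x = p + \epsilon\theta$ and $q = p + \frac\rho2\theta$.
\begin{enumerate}
    \item[(a)] On the ball $Q = B\big(q,\frac13\sqrt{\epsilon\rho}\big)$ we have $f_T \geq |\cdot - x| + \frac\epsilon2$.
    \item[(b)] Let $\theta'$ be a unit vector such that $q' = x + \frac\rho2\theta'$ is at least as close to $x$ as to $T$. Then $f_T^2 - |\cdot-x|^2 \geq \frac{\epsilon\rho}8$ on a subset of $B(p,\rho)$ of volume at least
    \begin{align*}
        c\,|\theta-\theta'|\,\rho^2(\epsilon\rho)^{(d-2)/2},
    \end{align*}
    where $c>0$ depends only on $d$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The open ball of radius $\rho$ about $o = p+\rho\theta$ contains no point of $T$, so $f_T(z) \geq \rho - |z-o|$. Write $z \in Q$ as $q + \xi\theta + \eta$ with $\eta \perp \theta$. Since $|\xi| \leq \rho/12$, both $\frac\rho2-\xi$ and $\frac\rho2+\xi-\epsilon$ are at least $\frac\rho4$. Hence
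\begin{align*}
    |z-o| + |z-x| \leq \left(\frac\rho2-\xi\right) + \left(\frac\rho2+\xi-\epsilon\right) + \frac{4|\eta|^2}\rho \leq \rho - \frac\epsilon2.
\end{align*}

(b) The function $g = f_T^2 - |\cdot-x|^2$ is a minimum of affine functions, so it is concave. It is non-negative at $x$, $q$ and $q'$, and hence on the triangle $G$ that they span. On $Q$ we have $|\cdot-x| \geq \rho/4$, so $g \geq \epsilon\rho/4$ there by (a). Thus $g \geq \epsilon\rho/8$ on the set $\frac12G + \frac12Q$, which lies in $B(p,\rho)$.

Let $\gamma$ be the angle between $\theta$ and $\theta'$. From $|q'-p| \geq |q'-x|$ we get $\cos\gamma \geq -\epsilon/\rho \geq -\frac12$. So $\sin\gamma = |\theta-\theta'|\cos\frac\gamma2 \geq \frac12|\theta-\theta'|$, and $G$ has area at least $|\theta-\theta'|\rho^2/32$. Finally, $G+Q$ contains a translate of the product of $G$ with an orthogonal $(d-2)$-dimensional ball of radius $\frac13\sqrt{\epsilon\rho}$.
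\end{proof}

The second lemma says that, for a typical point, all the almost-nearest vertices are close together. It is a variant of the stability estimate for nearest-point projections of Chazal, Cohen-Steiner and M\'erigot \cite{chazal}, and rests on the same convexity.

\begin{lem}\label{lem:spread}
Let $T$ be finite with $f_T(0) \leq 2$, and let $0 < \Delta \leq 1 \leq L$. Define the spread $\zeta_T(y)$ to be the diameter of $\{x \in T : |y-x| \leq f_T(y)+\Delta\}$. Then
\begin{align*}
    \int_{[-L,L]^d} \zeta_T(y)\,dy \leq C\sqrt\Delta,
\end{align*}
where $C$ depends only on $d$ and $L$.
\end{lem}

\begin{proof}
Let $v(y) = |y|^2 - f_T(y)^2 = \max_{x\in T}(2x\cdot y - |x|^2)$. On $[-L-1,L+1]^d$ we have $f_T \leq C$, so $v$ is $C$-Lipschitz there. If $x$ and $x'$ belong to the set defining $\zeta_T(y)$, then each attains the maximum at $y$ up to an error $C\Delta$. With $h = \sqrt\Delta$, it follows that for each $k$,
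\begin{align*}
    2h\,|x_k-x'_k| \leq v(y+he_k) + v(y-he_k) - 2v(y) + C\Delta.
\end{align*}
When the second difference is integrated over $y_k \in [-L,L]$, it telescopes to two integrals of $v(y+he_k)-v(y)$ over intervals of length $h$. Its integral is therefore at most $Ch^2$. Summing over $k$ gives $\int\zeta_T \leq C(h+\Delta/h)$.
\end{proof}

\section{A Progress Lemma---Running the Tree Backwards}\label{sec:progress}

We state the lemma at unit scale, with the target at the origin.

\begin{lem}[Progress Lemma]\label{lem:progress}
For every $\Lambda \geq 2$ there is a constant $C_0 = C_0(d,\Lambda)$ with the following property. Let $0<\epsilon\leq2$, let the cube $M$ contain the origin and have side at least $1/\sqrt d$, and suppose that $M \cap B(0,3) \subset F$. Suppose that the initial vertex set $T$ satisfies
\begin{align*}
    f_T(0) \leq 2 \qquad\text{and}\qquad f_T \leq \Lambda \text{ on } M.
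\end{align*}
Call a step local if its sample lies in $D := M \cap B(0,6\Lambda)$. Then, with probability at least $\frac12$, the tree hits $B(0,1)$ within $C_0N(1/\epsilon)$ local steps.
\end{lem}

The proof occupies the rest of this section.

\subsection{Setting}

Suppose first that $\epsilon \geq \epsilon_0$ for some constant $\epsilon_0 \in (0,1]$. A sample in $B(0,\epsilon_0/4)$ has its nearest vertex in $B(0,3)$, so its extension is not blocked. It either puts a vertex in $B(0,1)$ or lowers the distance from the origin to the tree by at least $\epsilon_0/2$. A bounded number of local steps then suffices with probability $\frac12$. So we may assume that $\epsilon$ is small.

Set
\begin{gather*}
    \rho = \epsilon^{1/(2d+1)}, \qquad m = \lceil 1/\rho\rceil, \qquad \Delta = (m+1)\epsilon,\\
    w = \sqrt{\frac{\epsilon}{K_1\rho\log(1/\epsilon)}}, \qquad n = \left\lceil\frac{K_2}{\epsilon w^{d-1}}\right\rceil.
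\end{gather*}
The constants $K_1,K_2 \geq 1$ will be chosen at the end. The letters $c$ and $C$ denote positive constants that depend on $d$ and $\Lambda$ but not on $K_1$ or $K_2$, and $\epsilon$ is small in terms of all four. Informally, $w$ is the tendril width that we will exclude, and $\rho$ is the fraction of steps that the code will describe.

The number $n$ has the order of $N(1/\epsilon)$. Since $\Delta \leq 3\rho^{2d}$ and $w^2 \leq \epsilon/\rho$, we also have
\begin{equation}\label{eq:params}
    \sqrt\Delta \leq 2\rho^2, \qquad (\epsilon\rho)^{-d/2} \leq n\rho, \qquad \left(1+\frac{4\epsilon}\rho\right)^m \leq 2, \qquad n \leq \epsilon^{-d}.
\end{equation}

Number the local steps $t = 1,2,\dots$, and write $Y_t,P_t,R_t,\theta_t,X_t$ for their data. Let $T_{t-1}$ be the vertex set just before local step $t$, and write $f_t = f_{T_t}$. We condition on $T_0$, which still satisfies the hypotheses. The $Y_t$ are independent with the uniform law $\mu$ on $D$, and $Y_t$ is independent of $T_{t-1}$.

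A step that is not local can only add a vertex outside $B(0,5\Lambda)$. Thus every vertex in that ball either belongs to $T_0$ or is some $X_t$. From now on, ``step'' means one of the first $n$ local steps. Our goal is to show that the event
\begin{align*}
    \mathcal F := \{T_n \cap B(0,1) = \emptyset\}
\end{align*}
has probability at most $\frac12$. All statements about the tree below are made on $\mathcal F$, so every vertex has norm greater than $1$.

Fix an axis-parallel cube $S \subset M \cap B(0,1/20)$ of side $\sigma = 1/(20\sqrt d)$. Then $\mu(S) \geq c$, and $\mu$ has density at most $C$. We use two functions to describe the front that faces $S$:
\begin{align*}
    \psi_t(x) := \min_{y\in S}\big(|y-x| - f_{t-1}(y)\big), \qquad a(x,y) := 5\left|\frac{y-x}{|y-x|} + \frac x{|x|}\right|.
\end{align*}
The first measures how far $x$ lags behind the front. It is $1$-Lipschitz in $x$, non-decreasing in $t$, and non-negative on $T_{t-1}$. Since $f_{t-1}(0) \leq 2$,
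\begin{equation}\label{eq:zone}
    \psi_t(x) \leq 3\rho \quad\Longrightarrow\quad |x| \leq \tfrac52.
\end{equation}
The second measures how far the direction from $x$ to $y$ is from pointing at the origin. By \eqref{eq:unit}, if $|x| \geq \rho$ and $|y-x| \geq \rho$, then
\begin{equation}\label{eq:alip}
    |a(x',y)-a(x,y)| \leq \frac{20\,|x'-x|}\rho.
\end{equation}

\begin{dfn}
Given a threshold $u \in [1,2]$, step $t$ is regular if
\begin{align*}
    R_t \geq \rho, \qquad \psi_t(P_t)/\rho \leq u, \qquad a(P_t,Y_t) \leq u.
\end{align*}
We call $\psi_t(P_t)/\rho$ and $a(P_t,Y_t)$ the two scores of the step.
\end{dfn}

By \eqref{eq:zone}, a regular step is never blocked, and it adds the vertex $X_t = P_t+\epsilon\theta_t$.

\begin{lem}\label{lem:regular}
For every threshold $u \in [1,2]$, the following hold.
\begin{enumerate}
    \item[(a)] If $Y_t \in S$, then step $t$ is regular.
    \item[(b)] No vertex is the parent in two regular steps.
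    \item[(c)] If step $t$ is regular and $|y| \leq 1/10$, then $|y-X_t| \leq |y-P_t|$.
\end{enumerate}
\end{lem}

\begin{proof}
If $Y_t \in S$, then $R_t \geq 19/20$ and $\psi_t(P_t) = 0$, while $a(P_t,Y_t) \leq \frac12$ by \eqref{eq:unit}. This gives (a).

Let step $t$ be regular. Suppose that $y = P_t+R\theta$, where $R \geq \epsilon$ and $\theta$ is a unit vector within $\frac25$ of $-P_t/|P_t|$. Then $|\theta-\theta_t| \leq \frac45$, so $\theta\cdot\theta_t > \frac12$ and
\begin{align*}
    |y-X_t|^2 = R^2 - 2\epsilon R\,\theta\cdot\theta_t + \epsilon^2 < R^2.
\end{align*}
This would apply to the sample of a later regular step with the same parent, contradicting the choice of that parent. This proves (b). By \eqref{eq:unit} it also applies whenever $|y| \leq 1/10$, which proves (c).
\end{proof}

Say that a regular step $t'$ follows a regular step $t$ if $P_{t'} = X_t$. By part (b), this relation splits the regular steps into disjoint \emph{chains}. These play the role of the tendrils.

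\subsection{Marked Steps}

We now choose the threshold and select the steps that the code will describe explicitly.

If $R_t \geq \rho$ and $X_t$ is added, let $\phi_t$ be the largest value of $|\theta_t-\theta_{t'}|$ over steps $t'$ with $P_{t'} = X_t$ and $R_{t'} \geq \rho$. In all other cases, or if there is no such $t'$, let $\phi_t = 0$. With the spread of Lemma \ref{lem:spread}, put
\begin{align*}
    \zeta_t := 2\epsilon + \zeta_{T_{t-1}}(Y_t), \qquad \beta_t := \frac{20\,\zeta_t}\rho + 5\phi_t.
\end{align*}
These numbers do not depend on $u$.

Call step $t$ \emph{short} if $R_t < \rho$ and $\psi_t(P_t) \leq 2\rho$. Call it \emph{borderline} if one of its scores lies in $[u-\beta_t,u+\beta_t]$. We will use this in the following form:
\begin{equation}\label{eq:rule}
    \text{if $t$ is not borderline, a score that is at most $u+\beta_t$ is less than $u-\beta_t$.}
\end{equation}
Consider the thresholds $1,1+\epsilon,1+2\epsilon,\dots$ in $[1,2]$. There are at least $1/\epsilon$ of them. As $\beta_t \geq \epsilon$, at most $6\beta_t/\epsilon$ of them make step $t$ borderline. We let $u$ be the first one for which there are at most $6\sum_t\beta_t$ borderline steps.

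The \emph{generation} of a vertex is the number of edges between it and $T_0$. Choose a residue class modulo $m$ such that at most $n/m$ steps add a vertex whose generation is in that class. Call these steps \emph{periodic}.

\begin{dfn}
A step is marked if it is short, borderline, periodic, or the last step of a chain.
\end{dfn}

\begin{lem}\label{lem:orphan}
If step $t$ is not regular and $X_t$ is the parent in a regular step, then $t$ is short or borderline.
\end{lem}

\begin{proof}
Let $t'$ be the regular step, and suppose that $t$ is neither short nor borderline. We have $\psi_t(P_t) \leq \psi_{t'}(X_t)+\epsilon \leq u\rho+\epsilon$, so \eqref{eq:rule} gives $\psi_t(P_t) \leq u\rho$. Since $t$ is not short, $R_t \geq \rho$. Then $|\theta_t-\theta_{t'}| \leq \phi_t$, and by \eqref{eq:unit},
\begin{align*}
    a(P_t,Y_t) \leq a(X_t,Y_{t'}) + 5\phi_t + 10\epsilon \leq u+\beta_t.
\end{align*}
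By \eqref{eq:rule} again, $t$ is regular. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:marked}
There is a constant $C_1 = C_1(d,\Lambda)$ such that
\begin{align*}
    \Prob\left[\mathcal F \text{ occurs and more than } C_1n\rho \text{ steps are marked}\right] \leq \frac14.
\end{align*}
\end{lem}

\begin{proof}
By Markov's inequality, it is enough to bound by $Cn\rho$ the expected number of marked steps of each kind, counted only on $\mathcal F$. There are at most $n/m \leq n\rho$ periodic steps.

\emph{Short steps.} The sample of a short step lies in the shell
\begin{align*}
    \{y : |y| \geq \tfrac12,\ -\rho \leq \psi_t(y) \leq 3\rho\}.
\end{align*}
This shell is determined by $T_{t-1}$, and it lies in $B(0,\frac52)$ by \eqref{eq:zone}. Along a ray from the origin, beyond radius $\frac12$, the distance to each point of $S$ increases at rate at least $\frac12$. The same is then true of $\psi_t$. So the shell meets each ray in a set of length at most $8\rho$, and its $\mu$-measure is at most $C\rho$.

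\emph{Borderline steps.} Lemma \ref{lem:spread} and \eqref{eq:params} give $\E[\zeta_t] \leq C\rho^2$. For the turns $\phi_t$, consider
\begin{align*}
    \int_{B(0,8\Lambda)} \min(f_t(y),\rho)^2\,dy.
\end{align*}
This quantity is non-increasing in $t$ and lies in $[0,C\rho^2]$. Suppose that $\phi_t > 0$ is attained by step $t'$. Voronoi regions are convex, so $X_t$ is a nearest vertex of $T_{t'-1}$ to $X_t+\frac\rho2\theta_{t'}$. Thus Lemma \ref{lem:gain}(b) applies with $T = T_{t-1}$. As $f_{t-1} \leq \rho$ on $B(P_t,\rho)$, the integral drops by at least $c\,\phi_t\rho^2(\epsilon\rho)^{d/2}$ at step $t$. Therefore
\begin{align*}
    \sum_t\phi_t \leq C(\epsilon\rho)^{-d/2} \leq Cn\rho,
\end{align*}
and $\E\left[\sum_t\beta_t\right] \leq Cn\rho$.

\emph{Last steps of chains.} We count first steps instead. By Lemmas \ref{lem:regular}(b) and \ref{lem:orphan}, the number of chains whose first parent is outside $T_0$ is at most the number of short or borderline steps. Now let $t<t'$ be regular steps with parents in $T_0$, and put $q_t = P_t+\frac\rho2\theta_t$. The vertex $P_{t'}$ is nearest to $q_{t'}$ in $T_{t'-1}$, and it already belongs to $T_{t-1}$. Hence $f_{t-1}(q_{t'}) \leq |q_{t'}-X_t|$, and Lemma \ref{lem:gain}(a) gives $|q_t-q_{t'}| > \frac13\sqrt{\epsilon\rho}$. These points lie in $B(0,3)$, so there are at most $C(\epsilon\rho)^{-d/2} \leq Cn\rho$ of them.
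\end{proof}

\subsection{Reconstruction}

We do not reconstruct the whole tree, only a coarse skeleton and the current ends of the chains.

\begin{dfn}
For $0 \leq t \leq n$, the list $A_t$ has two kinds of entries. Its pins are the points of $T_0$ and the vertices added at marked steps up to time $t$. Its tips are the vertices of $T_t$ that are parents in regular steps after time $t$. A vertex may be listed both as a pin and as a tip.
\end{dfn}

Tips lie in $B(0,\frac52)$, so every entry of $A_t$ other than $X_t$ belongs to $T_{t-1}$. To pass from $A_t$ to $A_{t-1}$, we delete the entries for $X_t$, and we insert the tip $P_t$ if step $t$ is regular. For an unmarked step there are just two possibilities.
\begin{itemize}
    \item If $t$ is regular, then $X_t$ is listed exactly once, as a tip. This tip moves to $P_t$.
    \item If $t$ is not regular, then $A_{t-1} = A_t$ by Lemma \ref{lem:orphan}.
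\end{itemize}

Fix a cubic lattice of mesh $c\epsilon$ to which every point can be rounded with error at most $\epsilon/200$. The \emph{code} of the run consists of $u$, the set of marked times, and the following data for each marked time $t$:
\begin{itemize}
    \item the rounded position of $X_t$, if it was added;
    \item the rounded position of $P_t$, if the step is regular;
    \item the places in the list of the entries to be deleted, of which there are at most two.
\end{itemize}
The pins of $T_0$ are known and are never deleted, and there are at most $2n$ other entries. Since $n \leq \epsilon^{-d}$, each marked time and its data can be specified in at most $\epsilon^{-C}$ ways. The codes with at most $C_1n\rho$ marked times therefore lie in a deterministic set $\mathcal C$ with
\begin{equation}\label{eq:codes}
    \#\mathcal C \leq \exp\big(Cn\rho\log(1/\epsilon)\big).
\end{equation}

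Given any code and any samples, we define lists $\hat A_n,\hat A_{n-1},\dots,\hat A_0$. The list $\hat A_n$ has no tips. Its pins are the exact points of $T_0$ and the rounded points $X_t$ in the code. We obtain $\hat A_{t-1}$ from $\hat A_t$ by the following rule.
\begin{quote}
If $t$ is marked, carry out the deletions and the insertion given by the code. Otherwise, find the entry $\hat x$ nearest to $Y_t$. If it is a tip and $a(\hat x,Y_t) \leq u$, move it a distance $\epsilon$ directly away from $Y_t$. If not, change nothing.
\end{quote}
Ties are broken by the order of the list, and undefined operations are skipped. The essential property is that \emph{for a fixed code, $\hat A_t$ is a function of $Y_{t+1},\dots,Y_n$ alone.}

\begin{lem}\label{lem:decode}
On $\mathcal F$, run this procedure with the code of the run. Then for every $t$ the entries of $\hat A_t$ correspond to those of $A_t$, with errors at most $\epsilon/100$. If $t$ is regular and unmarked, then the entry $\hat X_t$ corresponding to $X_t$ is closer to $Y_t$ than every other entry of $\hat A_t$, by more than $\epsilon/2$.
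\end{lem}

\begin{proof}
We show by downward induction that the lists correspond, and that an entry which has been moved $j$ times since its insertion has error at most $(1+4\epsilon/\rho)^j\epsilon/200$. A tip moves through consecutive generations and is deleted at a periodic step, so $j \leq m$. By \eqref{eq:params} the error is then at most $\epsilon/100$. The claim holds for $t=n$ and is preserved at marked steps.

Let $t$ be unmarked and regular. The distance from $Y_t$ to $X_t$ is $R_t-\epsilon$, and its distance to every other entry of $A_t$ is at least $R_t$. This proves the assertion about $\hat X_t$. Since $|\hat X_t-P_t| \leq 2\epsilon$, inequality \eqref{eq:alip} and rule \eqref{eq:rule} give
\begin{align*}
    a(\hat X_t,Y_t) \leq a(P_t,Y_t)+\beta_t < u.
\end{align*}
So the procedure applies the map $x \mapsto x-\epsilon(Y_t-x)/|Y_t-x|$ to $\hat X_t$. This map sends $X_t$ to $P_t$. By \eqref{eq:unit}, it multiplies the error by at most $1+2\epsilon/(R_t-\epsilon) \leq 1+4\epsilon/\rho$.

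Now let $t$ be unmarked and not regular. We must show that nothing moves. Suppose that the procedure moves an entry $\hat x$. It corresponds to a tip $x = P_{t'} \in T_{t-1}$, where $t'>t$ is regular. Since the points of $T_0$ are listed, $|Y_t-\hat x| \leq \Lambda$. Hence $|P_t| \leq 2\Lambda+3 \leq 5\Lambda-1$.

Going up at most $m$ generations from $P_t$, we stay in $B(0,5\Lambda)$. We therefore meet either a point of $T_0$ or a vertex added at a periodic step. So $A_t$ has a pin within $m\epsilon$ of $P_t$. As $\hat x$ is the entry nearest to $Y_t$,
\begin{align*}
    |Y_t-x| \leq R_t+m\epsilon+\epsilon/50 \leq R_t+\Delta.
\end{align*}
By the definition of the spread, both $x$ and $\hat x$ are within $\zeta_t$ of $P_t$.

It follows that $\psi_t(P_t) \leq \psi_{t'}(x)+\zeta_t \leq u\rho+\zeta_t$, and \eqref{eq:rule} gives $\psi_t(P_t) \leq u\rho$. Since $t$ is not short, $R_t \geq \rho$. Then \eqref{eq:alip} gives
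\begin{align*}
    a(P_t,Y_t) \leq a(\hat x,Y_t)+20\zeta_t/\rho \leq u+\beta_t.
\end{align*}
By \eqref{eq:rule}, step $t$ is regular. This is a contradiction.
\end{proof}

\subsection{Thin Regions and Ties}

Let $A$ be any finite list of points with $\frac12 \leq f_A(0) \leq 3$. Its \emph{tie set} $Z(A)$ consists of the points of $S$ whose distances to their two nearest entries differ by less than $\epsilon/2$.

Let $H_k(A)$ be the set of points $y \in S$ with the following property: for some Voronoi region $V$ of $A$ containing $y$, the line through $y$ parallel to $e_k$ meets $V \cap S$ in a segment of length at most $w$. The \emph{thin set} is $H(A) := \bigcup_{k=1}^d H_k(A)$. For lists that violate the condition on $f_A(0)$, we take $Z(A)$ and $H(A)$ to be empty.

The next two lemmas pull in opposite directions. A slow tree must put many samples in the thin set and none in the tie set. But the tie set cannot be small when the thin set is large.

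\begin{lem}\label{lem:thin}
On $\mathcal F$, use the code of the run. Then no unmarked step has $Y_t \in Z(\hat A_t)$, and at most $C/(\epsilon w^{d-1})$ unmarked steps have $Y_t \in S \setminus H(\hat A_t)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:decode}, the lists $\hat A_t$ satisfy the condition on $f_A(0)$. A step with $Y_t \in S$ is regular, so the first claim also follows from Lemma \ref{lem:decode}.

For the second, write $B_0 = B(0,1/10)$ and $h_t = f_{A_t}$. We first note that $h_t \leq h_{t-1}$ on $B_0$ for every $t$. Indeed, the only entry of $A_{t-1}$ that can be missing from $A_t$ is the tip $P_t$ of a regular step. In that case $X_t$ is in $A_t$, as a tip if its chain continues and as a pin if it ends. Lemma \ref{lem:regular}(c) then applies.

Let $t$ be unmarked with $Y_t \in S\setminus H(\hat A_t)$, and let $V$ be the Voronoi region of $\hat X_t$ in $\hat A_t$. For each $k$, the convex set $V\cap B_0$ contains a segment of length $w/2$ that starts at $Y_t$ and is parallel to $e_k$. It also contains the segment of length $1/20$ from $Y_t$ towards $\hat X_t$. Along this last segment, some coordinate changes by at least $\sigma$. Together with the short segments in the other $d-1$ coordinate directions, it spans a simplex. Hence
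\begin{align*}
    \vol(V\cap B_0) \geq \frac{\sigma(w/2)^{d-1}}{d!}.
\end{align*}

The function $g = h_{t-1}^2-|\cdot-X_t|^2$ is concave, and $g \leq h_{t-1}^2-h_t^2$. At the sample,
\begin{align*}
    g(Y_t) = R_t^2-(R_t-\epsilon)^2 \geq \epsilon.
\end{align*}
For $y \in V\cap B_0$, Lemma \ref{lem:decode} gives $h_{t-1}(y) \geq h_t(y) \geq |y-X_t|-\epsilon/50$. Since $|y-X_t| \leq 3$, this yields $g(y) \geq -\epsilon/2$. By concavity, $g \geq \epsilon/4$ on $\frac12Y_t+\frac12(V\cap B_0)$.

So the non-increasing quantity $\int_{B_0}h_t^2$ drops by at least $c\,\epsilon w^{d-1}$ at each such step. Its initial value is at most $C$.
\end{proof}

\begin{lem}\label{lem:ties}
There is a constant $c_1 = c_1(d) > 0$ such that, with $\lambda := c_1\epsilon/w^2$, every list $A$ satisfies
\begin{align*}
    \mu(Z(A)) \geq \lambda\left(\mu(H(A))-\frac{\mu(S)}{16}\right).
\end{align*}
\end{lem}

\begin{proof}
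We may assume that $\frac12 \leq f_A(0) \leq 3$. Fix $k$. For almost every line parallel to $e_k$ that meets $S$, the Voronoi regions cut its intersection with $S$ into intervals. List these in the direction of $e_k$, and let $x^1,x^2,\dots$ be the corresponding entries. Put $g_i = x^{i+1}_k-x^i_k$. If $y$ lies in the $i$-th interval, at distance $\ell$ from the next interval, then
\begin{align*}
    0 \leq |y-x^{i+1}|^2-|y-x^i|^2 = 2\ell g_i.
\end{align*}
Thus $g_i \geq 0$. All the $x^i$ lie in $B(0,4)$, so $\sum_ig_i \leq 8$. Both distances in the display are at least $9/20$, so they differ by at most $3\ell g_i$.

Let $b = 256d/\sigma$. Discard the last interval and those with $g_i > bw$. The discarded intervals of length at most $w$ have total length at most
\begin{align*}
    w\left(1+\frac8{bw}\right) \leq \frac\sigma{16d}.
\end{align*}
In every remaining interval, the points with $\ell < \epsilon/(6bw)$ belong to $Z(A)$. If the interval has length at most $w$, these points make up a fraction at least $\kappa := \epsilon/(6bw^2)$ of it. Here $\kappa \leq 1$, because $\epsilon/w^2 = K_1\rho\log(1/\epsilon)$ is small. Integrating over the lines gives
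\begin{align*}
    \mu(Z(A)) \geq \kappa\left(\mu(H_k(A))-\frac{\mu(S)}{16d}\right).
\end{align*}
Averaging over $k$ proves the lemma with $\lambda = \kappa/d$.
\end{proof}

\subsection{Proof of the Progress Lemma}

\begin{proof}
Say that a code \emph{fits} the samples if, for the lists $\hat A_t$ that it produces,
\begin{itemize}
    \item no unmarked $t$ has $Y_t \in Z(\hat A_t)$, and
    \item at least $\mu(S)n/4$ unmarked $t$ have $Y_t \in H(\hat A_t)$.
\end{itemize}

We first show that on $\mathcal F$ there is usually a code that fits. By Chebyshev's inequality, with probability at least $\frac78$ at least $\mu(S)n/2$ of the samples fall in $S$. Choose $K_2$ so that the bound in Lemma \ref{lem:thin} is at most $\mu(S)n/8$. For small $\epsilon$ we also have $C_1n\rho \leq \mu(S)n/8$. Lemmas \ref{lem:marked} and \ref{lem:thin} now give
\begin{equation}\label{eq:fail}
    \Prob[\mathcal F] \leq \frac14+\frac18+\Prob[\text{some code in } \mathcal C \text{ fits}].
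\end{equation}

Next, fix a code in $\mathcal C$. From here on we no longer restrict to $\mathcal F$, and we use only the independence of $Y_1,\dots,Y_n$. For each unmarked $t$, put
\begin{align*}
    W_t := \left(1+\lambda\mathbf 1_{[Y_t\in H(\hat A_t)]}\right)\mathbf 1_{[Y_t\notin Z(\hat A_t)]}.
\end{align*}
The list $\hat A_t$ and all the $W_{t'}$ with $t'>t$ are functions of $Y_{t+1},\dots,Y_n$. By Lemma \ref{lem:ties},
\begin{align*}
    \E[W_t \mid Y_{t+1},\dots,Y_n] \leq 1+\lambda\mu(H(\hat A_t))-\mu(Z(\hat A_t)) \leq 1+\frac{\lambda\mu(S)}{16}.
\end{align*}
Integrating out $Y_1,Y_2,\dots$ in turn, we obtain $\E\left[\prod_tW_t\right] \leq e^{\lambda\mu(S)n/16}$. If the code fits, then since $\lambda \leq 1$,
\begin{align*}
    \prod_tW_t \geq (1+\lambda)^{\mu(S)n/4} \geq e^{\lambda\mu(S)n/8}.
\end{align*}
By Markov's inequality, the code fits with probability at most
\begin{align*}
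    e^{-\lambda\mu(S)n/16} \leq \exp\big(-cK_1n\rho\log(1/\epsilon)\big).
\end{align*}
The constant in \eqref{eq:codes} does not depend on $K_1$. For $K_1$ large, a union bound over $\mathcal C$ therefore makes the last term of \eqref{eq:fail} at most $\frac18$. Thus $\Prob[\mathcal F] \leq \frac12$, and $n \leq C_0N(1/\epsilon)$ for a suitable $C_0$.
\end{proof}

\section{Phase 1---Reaching a Goal}\label{sec:hit}

The Progress Lemma asks nothing about the shape of the tree, so it can be applied again and again along a path.

\begin{thm}\label{thm:hit}
Let $M = [0,1]^d$ with $d \geq 2$, and let $0<\delta\leq1$. Suppose that a path of clearance $\delta$ joins a vertex of the initial tree to a point $z$. For $0<\epsilon\leq\delta/3$, the expected hitting time of $B(z,\delta)$ is at most
\begin{align*}
    C\,\epsilon^{-\frac{d^2+d+1}{2d+1}}\log^{\frac{d-1}2}\left(\frac1\epsilon\right),
\end{align*}
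where $C$ depends only on $d$ and $\delta$.
\end{thm}

\begin{proof}
Let $r = \delta/3$. Choose points $z_0,\dots,z_J = z$ on the path, with $z_0$ the initial vertex, $|z_j-z_{j+1}| \leq r$, and $J$ as small as possible. Non-consecutive points are more than $r$ apart, so $J$ is bounded in terms of $d$ and $\delta$.

Suppose that the tree has hit $B(z_j,r)$. Move $z_{j+1}$ to the origin and scale by $1/r$. The hypotheses of the Progress Lemma now hold with $\Lambda = \sqrt d/r$ and step size $\epsilon/r$, and they continue to hold as the tree grows. Every step is local. So, whatever the past, each block of $\lceil C_0N(r/\epsilon)\rceil$ steps hits $B(z_{j+1},r)$ with probability at least $\frac12$. The expected total time is at most $2J\lceil C_0N(r/\epsilon)\rceil$.
\end{proof}

Taking $F = M$ and $d=2$ answers the tightness question of \cite{anand}.

\begin{cor}
For an \textsc{rrt} on $[0,1]^2$ without barriers, and from any root, the expected hitting time of a fixed subset with non-empty interior is
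\begin{align*}
    O\left(\epsilon^{-7/5}\sqrt{\log\frac1\epsilon}\right).
\end{align*}
In particular, this holds for $[\frac12,1]\times[0,1]$ and for every convex subset of positive area.
\end{cor}

Theorem \ref{thm:hit} is uniform over initial trees. In that generality, the growth of its exponent like $d/2$ cannot be avoided.

\begin{thm}\label{thm:flat}
Let $F = M = [0,1]^d$. Suppose that the initial vertices form a cubic grid of mesh between $\epsilon/2$ and $\epsilon$ on the face $\{x_1=0\}$. With probability tending to $1$ as $\epsilon\to0$, the hitting time of $\{x_1\geq\frac12\}$ is at least
\begin{align*}
    c\left(\epsilon\log\frac1\epsilon\right)^{-(d-1)/2},
\end{align*}
where $c>0$ depends only on $d$.
\end{thm}

\begin{proof}
Let $k = \lceil d\log(1/\epsilon)\rceil$, and count generations from the grid. A vertex $x$ of generation less than $k$ has $x_1 \leq k\epsilon < \frac12$. If $y \in M$ lies in its Voronoi region, then comparison with the grid gives $|y-x|^2 \leq y_1^2+d\epsilon^2$. Hence
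\begin{align*}
    \sum_{i\geq2}(y_i-x_i)^2 \leq 2k\epsilon+d\epsilon^2.
\end{align*}
At each step, $x$ is therefore chosen with probability at most $p := C(k\epsilon)^{(d-1)/2}$. By induction on the generation, the expected number of vertices of generation $k$ at time $n$ is at most $C\epsilon^{-(d-1)}(np)^k$. For $n \leq 1/(ep)$ this is at most $C\epsilon$.
\end{proof}

\section{Phase 2---Covering at Every Resolution}\label{sec:cover}

Once the tree is dense at some resolution, its growth near a point depends only on nearby samples. We can then apply the Progress Lemma everywhere at once.

\begin{thm}\label{thm:cover}
Let $F = M = [0,1]^d$ with $d\geq2$. For every initial tree and all $0<\epsilon\leq r\leq1$,
\begin{align*}
    \E[\tau_r] \leq \frac C{r^d}\,\log\left(\frac2r\right)\left(\frac r\epsilon\right)^{\frac{d^2+d+1}{2d+1}}\log^{\frac{d-1}2}\left(2+\frac r\epsilon\right),
\end{align*}
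where $C$ depends only on $d$.
\end{thm}

\begin{proof}
Let $r_j = (4/3)^jr$, and let $J$ be the least index with $r_J \geq \sqrt d$. Then $\tau_{r_J} = 0$. Fix $j<J$ and put $s = \frac23r_j$, so that $r_{j+1} = 2s$. Choose a net of at most $Cs^{-d}$ points of $M$ such that every point of $M$ is within $s/2$ of the net. Once each net point is within $s$ of a vertex, the tree covers $M$ at resolution $\frac32s = r_j$.

Consider any time from $\tau_{r_{j+1}}$ on. Move a net point $z$ to the origin and scale by $1/s$. The cube then has side at least $1/\sqrt d$, the step size is at most $\frac32$, and the Progress Lemma applies with $\Lambda = 2$.

Each step is local with probability at least $cs^d$. By Markov's inequality, a block of $Cs^{-d}N(s/\epsilon)$ steps contains the required number of local steps with probability at least $\frac34$. So, whatever the past, the tree has hit $B(z,s)$ by the end of the block with probability at least $\frac14$.

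The probability that some net point is still missed after $k$ blocks is at most $Cs^{-d}(3/4)^k$. The expected number of blocks is therefore at most $C\log(2/r)$. Summing over $j$,
\begin{align*}
    \E[\tau_r] \leq C\log\left(\frac2r\right)\sum_{j\geq0}r_j^{-d}N(r_j/\epsilon).
\end{align*}
Since $\alpha<d$, the sum is at most a constant times its first term.
\end{proof}

At $r=\epsilon$ this recovers the upper bound $O(\epsilon^{-d}\log(1/\epsilon))$ of \cite{anand}. For fixed $r$, it says that the whole cube is covered within the bound that Theorem \ref{thm:hit} gives for a single goal.

\section{Future Work}

Three questions remain.
\begin{itemize}
    \item Is the planar hitting time $\Theta(1/\epsilon)$? In the plane, tendrils of width $w$ produce ties at rate $\epsilon/w^2$. Our code spends a fraction $\rho$ of the steps on nearby samples, and a fraction of about $w/\rho$ on turns and on the edge of the front. Up to logarithms these three rates balance at $w=\epsilon^{2/5}$, which is where the exponent $7/5$ comes from. A better exponent would need a cheaper description of the places where the tree branches.
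    \item Must the exponent grow with $d$ when the tree starts from a single vertex? Theorem \ref{thm:flat} uses a flat initial front, and we do not know whether an \textsc{rrt} ever builds one.
    \item Does Theorem \ref{thm:hit} hold for \textsc{rrt}-Connect? Its greedy steps aim at the other tree rather than at independent samples, so the reconstruction would have to follow both trees.
\end{itemize}

\section{Conclusion}

The bound $O(\epsilon^{-3/2})$ for the time the planar \textsc{rrt} needs to reach a fixed region is not tight. A front of thin, evenly advancing tendrils is too unlikely to persist, because it could be rebuilt backwards from a short code, and independent samples would then have to miss all of its Voronoi boundaries.

In every fixed dimension $d\geq2$, with uniform samples, this gives the exponent $\frac{d^2+d+1}{2d+1}$ as an upper bound, up to logarithms, for any planning problem of fixed positive clearance. In the empty cube it gives a covering bound at every resolution from $\epsilon$ to $1$. The exact planar exponent lies between $1$ and $7/5$ and is still unknown.

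\end{document}
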